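\documentclass[11pt]{article}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{One preconditioner application per time step:
  unconditionally stable schemes of every order for the
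  time-dependent Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose that symmetric positive definite preconditioners are given
  for the velocity block and the pressure Schur complement of the
  backward Euler Stokes system, with known spectral bounds and
  condition numbers at most $\kappa_v$ and $\kappa_q$. For every $k$
  we construct a constant-step multistep scheme that applies each
  preconditioner once per step and solves no linear system. It is
  stable uniformly in time step, mesh size, and viscosity. It has
  order $k$ in velocity and pressure for solutions that start smoothly
  from rest. For unforced flow it has order $k$ in velocity at positive
  times, for any discretely divergence-free initial data. In the first
  case the energy-norm error after $N$ steps on $[0,T]$ is at most
  $54(Ck\sqrt{\kappa}\,T/N)^k$ times the norm of the $k$-th time
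  derivative, where $\kappa=\kappa_v\kappa_q$ and $C$ is absolute. For
  $\kappa\ge4$ and $N\ge k(k+1)\sqrt\kappa$ we prove a lower bound of
  the same form, in the worst case over algebraic systems with this
  block structure. It holds for every method built from linear
  combinations, products with the system matrices, and $N$
  preconditioner applications. This includes implicit Runge--Kutta and
  discontinuous Galerkin time stepping with Krylov solvers.
\end{abstract}

\section{Introduction}
\label{s:introduction}

We study how often a preconditioner must be applied in order to
integrate the time-dependent Stokes equations to high order. On a
bounded Lipschitz domain $\Omega$ in two or three dimensions, with
constant viscosity $\nu>0$, the velocity $u$ and pressure $p$ satisfy
\begin{equation}
  \label{eq:stokes}
  \partial_tu-\nu\Delta u+\nabla p=f,
  \quad \nabla\cdot u=0 \quad\text{in }\Omega\times(0,T),
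  \qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0.
\end{equation}

For backward Euler time stepping, the preconditioner of Cahouet and
Chabard \cite{cahouet} is robust in all parameters \cite{mardal}.
Higher-order implicit methods lead to larger, nonsymmetric systems.
Smears \cite{smears} preconditions these robustly for discontinuous
Galerkin (DG) time stepping of parabolic problems. For
\cref{eq:stokes}, Henr\'iquez, Lee, and Rhebergen \cite{hlr} combine
weights in time with the field-of-values theory of Loghin and Wathen
\cite{loghin}. They show that a block triangular preconditioner, made
of one backward Euler preconditioner per stage, is robust for Radau
IIA Runge--Kutta (RK) and weighted DG methods. In their experiments
one time step takes between about 30 and 280 GMRES iterations. This
raises two questions. How many preconditioner applications per step do
high order and unconditional stability require? And what accuracy can
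be reached with a given total number of applications?

Partial answers to the first question are known. For parabolic
problems, the theory of incomplete iteration \cite{dde,bs,bpst} shows
that, with extrapolated initial guesses, a sufficiently large but on
average bounded number of iterations per step preserves the order of
an implicit method. The implicit--explicit schemes of Rosales,
Seibold, Shirokoff, and Zhou \cite{rosales} reach order five with one
exact solve per step for a simpler self-adjoint operator. For
\cref{eq:stokes}, splitting schemes use one exact velocity solve and
one exact pressure solve per step \cite{gms}. Huang and Shen
\cite{huangshen} obtained unconditionally stable splitting schemes of
orders two to four, without spatial discretization and on $C^3$
domains. A second-order decoupled finite element scheme with optimal
velocity and pressure estimates is given in \cite{decoupled}. We know
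of no published scheme of arbitrary order that uses a single
application of an inexact preconditioner per step, and of no lower
bound for the second question.

In this paper we first show that one application per step is enough
for every order $k$. We need a constant time step, time-independent
matrices, and known spectral bounds for the preconditioner. The
preconditioner need not be accurate. It may, for example, be the block
triangular preconditioner of \cite{hlr} for one stage, with any
positive scaling parameters and with one symmetric multigrid cycle per
block. The scheme is unconditionally stable. It has order $k$ in
velocity and pressure for flows that start smoothly from rest, and for
unforced flow it needs no starting procedure (\cref{thm:stokes}).

We next show that these schemes use the preconditioner optimally, up
to an absolute factor in the number of applications. Let $\kappa$ be
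the product of the condition numbers of the preconditioned velocity
block and the preconditioned Schur complement. Suppose that
$\kappa\ge4$ and $N\ge k(k+1)\sqrt\kappa$. Consider all algebraic
systems with the block structure of \cref{eq:stokes}, and solutions
that start smoothly from rest and have a $k$-th time derivative of unit
norm. The smallest worst-case error attainable with $N$ applications,
by the methods described in \cref{s:lower}, lies between
\begin{equation*}
  \frac14\Big(\frac{k\sqrt\kappa\,T}{512\,N}\Big)^k
  \qquad\text{and}\qquad
  54\Big(\frac{C_\star k\sqrt\kappa\,T}{N}\Big)^k,
\end{equation*}
with an absolute constant $C_\star$ (\cref{thm:upper,thm:lower}). Our
constants are large and have not been optimized. We report no
computations and make no claim about run times.

The construction starts from a stationary iteration for the backward
Euler system. We perform one iteration per time step and replace the
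previous iterate by a high-order prediction. The predictor differs
from a plain delay by an arbitrarily small amount in operator norm, so
it does not destroy the convergence of the iteration. Its rational
form, with a small parameter that trades error constant for stability,
is similar to that in \cite{rosales}. Filters that allow an iteration
to track a moving solution are also used in online optimization
\cite{bastianello}. The lower bound rests on a determinant argument:
$N$ applications produce a polynomial of degree at most $N$, however
they are shared between the temporal modes of the solution.

The schemes are defined for a general system in \cref{s:general}. We
verify their assumptions for block preconditioners in
\cref{s:preconditioning} and apply them to \cref{eq:stokes} in
\cref{s:stokes}. The lower bound is proven in \cref{s:lower}. The
appendices contain the stability and error analysis.

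\section{Time stepping with one preconditioner application per step}
\label{s:general}

Let $\cM$ and $\cK$ be real square matrices, with $\cM$ possibly
singular, and consider
\begin{equation}
  \label{eq:ode}
  \cM\dot x+\cK x=f \qquad\text{on }(0,T).
\end{equation}
For a shift $\sigma>0$ assume that $\cA:=\sigma\cM+\cK$ is invertible,
let $\cP$ be an invertible preconditioner for $\cA$, and set
\begin{equation*}
  \cJ:=\sigma\cA^{-1}\cM,\qquad \cT:=\cP^{-1}\cA.
\end{equation*}
Let $\|\cdot\|$ be a norm induced by an inner product, which may
depend on $\sigma$. We use the same symbol for its extension to
complex vectors and for the operator norm. We make two assumptions,
with constants $C_0,C_1\ge1$ and $0<g<1$. The first states that the
backward Euler propagator $\cJ$ is of parabolic type:
\begin{equation}
  \label{eq:A1}
  \|\cJ\|\le1,\qquad
  \|(wI+I-\cJ)^{-1}\|\le C_0/|w| \quad\text{for }\re w>0.
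\end{equation}
The second concerns the second-order Richardson iteration
\cite{golubvarga} with real parameters $\alpha$ and $\mu$,
\begin{equation}
  \label{eq:richardson}
  x^j=x^{j-1}+s^{j-1},\qquad
  s^j=\mu s^{j-1}+\alpha\cP^{-1}(f-\cA x^j),\qquad s^{-1}=0.
\end{equation}
Its error polynomials are given by $R_{-1}=R_0=1$ and
$R_{j+1}(\lambda)=(1+\mu-\alpha\lambda)R_j(\lambda)-\mu
R_{j-1}(\lambda)$. We assume that
\begin{equation}
  \label{eq:A2}
  \|R_j(\cT)\|\le C_1(1-g)^j\qquad\forall j\ge0.
\end{equation}

Let $\dt=T/N$ and $t_n=n\dt$. We identify a sequence $(v^n)_{n\ge0}$,
extended by zero to $n<0$, with the formal power series
$\sum_nv^n\zeta^n$. Multiplication by $\zeta$ is then a delay of one
step, and multiplication by $d:=1-\zeta$ is the backward difference.
We write $\|v\|_N^2:=\dt\sum_{n=0}^N\|v^n\|^2$ and
$\|x\|_{0,T}^2:=\int_0^T\|x(t)\|^2\dif t$.

Fix an order $k\ge1$ and set
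\begin{equation}
  \label{eq:parameters}
  \eps:=\frac{g}{8C_0C_1},\qquad
  \delta:=\frac{\eps}{16C_0k},\qquad
  \sigma:=\frac{\eps}{\dt},\qquad
  \theta:=\frac{1-\zeta}{1-(1-\delta)\zeta}.
\end{equation}
Define numbers $a_j$ by the expansion
$1-\int_0^1\zeta^r\dif r=\sum_{j\ge1}a_j\theta^j$ near $\zeta=1$. We
introduce a predictor $\xi$ and an averaging filter $\ell$,
\begin{equation}
  \label{eq:filters}
  \xi:=\zeta\Big(1+\delta\sum_{j=1}^k\theta^j\Big),
  \qquad
  \ell:=1-\sum_{j=1}^{k-1}a_j\theta^j+\eps^{-1}d\,\theta^k
  =:\sum_{n\ge0}\ell_n\zeta^n.
\end{equation}
The scheme is: Given data $(f^n)_{n\ge0}$, for $n=0,1,\dots$ find
$\bar y^n$, $y^n$, and $s^n$, in this order, such that
\begin{subequations}
  \label{eq:scheme}
  \begin{align}
    \bar y^n&=\big(\xi(\bar y+s)\big)^n,
    \\
    (\ell y)^n&=\bar y^n,
    \\
    s^n&=\mu(\xi s)^n+\alpha\cP^{-1}
         \Big(f^n-\cM\frac{y^n-y^{n-1}}{\dt}-\cK\bar y^n\Big).
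  \end{align}
\end{subequations}
Here $y^n$ approximates $X^n:=x(t_n)$, and $\bar y^n$ approximates the
mean $\bar X^n$ of $x$ over $(t_{n-1},t_n)$.

The scheme is explicit, because $\xi(0)=0$ and $\ell_0$ is a nonzero
scalar (see \cref{lem:filters}). Multiplication by $\theta$ is the
recursion $(\theta v)^n=(1-\delta)(\theta v)^{n-1}+v^n-v^{n-1}$. One
step therefore consists of one product with each of $\cM$ and $\cK$,
one application of $\cP^{-1}$, and $O(k)$ vector updates on $O(k)$
stored vectors.

We write $x\in H^k_{\mathrm{rest}}$ if the extension of $x$ by zero to
$t<0$ belongs to $H^k(-\infty,T)$. This is what we mean by starting
smoothly from rest.

\begin{theorem}
  \label{thm:general}
  Let $k\ge1$ and $\dt>0$, and let \cref{eq:A1,eq:A2} hold for the
  shift $\sigma$ in \cref{eq:parameters}.
  \begin{enumerate}
  \item[(i)] There is a constant $C$, depending only on $k$, $C_0$,
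    $C_1$, and $g$, such that for all data and all $n$,
    \begin{equation*}
      \|y^n\|\le C\sum_{m<n}\|\cA^{-1}f^m\|.
    \end{equation*}
  \item[(ii)] Let $x\in H^k_{\mathrm{rest}}$ solve \cref{eq:ode}, and
    let $f^n$ be the mean of $f$ over $(t_{n-1},t_n)$, with $f^0=0$.
    Then
    \begin{equation*}
      \|y-X\|_N\le18C_0
      \Big(\frac{128\,C_0^2C_1\,k\,\dt}{g}\Big)^k\|x^{(k)}\|_{0,T}.
    \end{equation*}
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix \ref{ap:general}.
\end{proof}

\begin{remark}
  If $x\in H^k(0,T)$ does not start from rest, apply the scheme to $x$
  minus its Taylor polynomial of degree $k-1$ at $t=0$. The bound in
  (ii) is unchanged. The Taylor coefficients must then be supplied,
  like the starting values of any multistep method.
\end{remark}

\section{Preconditioning}
\label{s:preconditioning}

Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product and
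$\|v\|_G^2:=\langle Gv,v\rangle$. Let $M$ and $K$ be symmetric
positive definite and let $B$ have full row rank. We call
\cref{eq:ode} a \emph{Stokes-type system} if
\begin{equation}
  \label{eq:stokestype}
  x=\begin{bmatrix}u\\p\end{bmatrix},\qquad
  \cM=\begin{bmatrix}M&0\\0&0\end{bmatrix},\qquad
  \cK=\begin{bmatrix}K&B^T\\-B&0\end{bmatrix},
\end{equation}
and the second block of the right hand side is zero. Put
$A:=\sigma M+K$ and $S:=BA^{-1}B^T$. Let $P_v$ and $P_q$ be symmetric
positive definite preconditioners, scaled such that
\begin{equation}
  \label{eq:spectral}
  2P_v\le A\le2\kappa_vP_v,\qquad P_q\le S\le\kappa_qP_q.
\end{equation}
Only the actions of $P_v^{-1}$ and $P_q^{-1}$ are needed. We set
$\kappa:=\kappa_v\kappa_q$ and use the energy norm
\begin{equation}
  \label{eq:norm}
  \|x\|^2:=\|u\|_A^2+\|p\|_{P_q}^2.
\end{equation}
For parameters $\omega,\rho>0$ we consider
\begin{equation}
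  \label{eq:blockprecon}
  \cP_L:=\begin{bmatrix}P_v&0\\-B&P_q\end{bmatrix},\qquad
  \cP_U:=\begin{bmatrix}\omega P_v&B^T\\0&\rho P_q\end{bmatrix},\qquad
  \cP_D:=\begin{bmatrix}\omega P_v&0\\0&\rho P_q\end{bmatrix}.
\end{equation}
The first is due to Bramble and Pasciak \cite{bp}, and the second is
the one used in \cite{hlr}. By a \emph{parabolic system} we mean
$M\dot u+Ku=f$, with $x=u$, the norm $\|\cdot\|_A$, and a
preconditioner $\cP=P_v$ satisfying $P_v\le A\le\kappa P_v$.

\begin{lemma}[Parabolicity]
  \label{lem:parabolicity}
  Assumption \eqref{eq:A1} holds with $C_0=1$ for parabolic systems
  and with $C_0=3$ for Stokes-type systems. For the latter,
  \begin{equation}
    \label{eq:Ainv}
    \|\cA^{-1}(r,0)\|\le\|r\|_{A^{-1}}\qquad\text{for all }r.
  \end{equation}
\end{lemma}
\begin{proof}
  For a parabolic system $\cJ$ is self-adjoint in the $A$-inner
  product with spectrum in $[0,1]$, which gives the claim.

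  For a Stokes-type system let $(v,q)=\cA^{-1}(r,0)$. Then $Bv=0$, so
  the sum $A^{-1}r=v+A^{-1}B^Tq$ is $A$-orthogonal. Hence
  $\|v\|_A^2+\|q\|_S^2=\|r\|_{A^{-1}}^2$, which proves \cref{eq:Ainv}.
  Since $\sigma M\le A$, it follows that $\|\cJ\|\le1$. Write
  $\cJ=\tilde J\Pi$ with $\Pi(u,p):=u$. The map $\Pi\tilde J$ has its
  range in $\ker B$. Its restriction $J_0$ to $\ker B$ satisfies
  $\langle AJ_0u,u'\rangle=\sigma\langle Mu,u'\rangle$ for
  $u,u'\in\ker B$, so it is $A$-self-adjoint with spectrum in $[0,1]$.
  We have $\cJ^{n+2}=\tilde JJ_0^n\Pi\cJ$. For $\lambda=1+w$ the
  Neumann series therefore gives
  \begin{equation*}
    (\lambda I-\cJ)^{-1}=\lambda^{-1}I+\lambda^{-2}\cJ
    +\lambda^{-2}\tilde J(\lambda I-J_0)^{-1}\Pi\cJ.
  \end{equation*}
  Since $|\lambda|\ge\max(1,|w|)$, each term has norm at most $1/|w|$.
\end{proof}

\begin{lemma}[Acceleration]
  \label{lem:acceleration}
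  Let $\bar\kappa\ge1$, $\lambda_+>0$, $g=1/(2\sqrt{\bar\kappa})$,
  $\alpha=1/\lambda_+$, and $\mu=(1-g)^2$. Then
  $|R_j(\lambda)|\le2(1-g)^j$ for all
  $\lambda\in[\lambda_+/\bar\kappa,\lambda_+]$ and $j\ge0$.
\end{lemma}
\begin{proof}
  Let $t=\alpha\lambda\in[4g^2,1]$ and $q=1-g$, and define $\varphi$
  by $2q\cos\varphi=1+q^2-t$. Then $\cos\varphi>0$ and
  $\sin^2\varphi\ge1-\cos\varphi=(t-g^2)/(2q)\ge3t/8$. Solving the
  recursion gives $R_j=q^j(\cos j\varphi+c\sin j\varphi)$ with
  $c=(\cos\varphi-q)/\sin\varphi$. Finally,
  $1+c^2=t/\sin^2\varphi\le8/3$.
\end{proof}

\begin{lemma}[Convergence]
  \label{lem:convergence}
  Let \cref{eq:spectral} hold. For $\cP=\cP_L$, assumption
  \eqref{eq:A2} holds with $C_1=3$, $g=1/(2\sqrt{24\kappa})$,
  $\alpha=1/(8\kappa)$, and $\mu=(1-g)^2$. For $\cP=\cP_U$ or
  $\cP=\cP_D$ and any $\omega,\rho>0$, it holds with $\mu=0$ and with
  $\alpha$, $C_1$, $g$ depending only on $\kappa_v$, $\kappa_q$,
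  $\omega$, $\rho$.
\end{lemma}
\begin{proof}
  For $\cP_L$ we follow \cite{bp} and let $\cH:=\diag(A-P_v,P_q)$, so
  that $\frac12\|x\|^2\le\|x\|_\cH^2\le\|x\|^2$. With $r=Au+B^Tp$ and
  $v=P_v^{-1}r$ we have $\cT x=(v,P_q^{-1}B(v-u))$. For a second
  vector $x'$, with $r'=Au'+B^Tp'$,
  \begin{equation*}
    \langle\cH\cT x,x'\rangle
    =\langle v,r'\rangle-\langle r,u'\rangle-\langle u,B^Tp'\rangle
    =\langle(P_v^{-1}-A^{-1})r,r'\rangle+\langle Sp,p'\rangle.
  \end{equation*}
  Thus $\cT$ is $\cH$-self-adjoint. Using
  $A^{-1}\le P_v^{-1}-A^{-1}\le2\kappa_vA^{-1}$ and
  $\big|\|r\|_{A^{-1}}-\|u\|_A\big|\le\|p\|_S$,
  \begin{equation*}
    \tfrac13\big(\|u\|_A^2+\|p\|_S^2\big)\le\langle\cH\cT x,x\rangle
    \le4\kappa_v\|u\|_A^2+5\kappa_v\|p\|_S^2.
  \end{equation*}
  The spectrum of $\cT$ therefore lies in $[1/3,8\kappa]$. The claim
  follows from \cref{lem:acceleration} and $2\sqrt2\le3$.

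  For $\cP_U$ and $\cP_D$, back substitution gives
  \begin{equation*}
    \cT x=\big((\omega P_v)^{-1}(A'u+B^Tp),\ -(\rho P_q)^{-1}Bu\big),
  \end{equation*}
  with $A'=A+B^T(\rho P_q)^{-1}B$ and $A'=A$, respectively. As in the
  theory of hypocoercivity \cite{villani} we add a small cross term to
  the inner product,
  \begin{equation*}
    [x,x']:=\langle\cP_Dx,x'\rangle
    +t\langle Bu,p'\rangle+t\langle Bu',p\rangle.
  \end{equation*}
  Let $c,C>0$ denote constants that depend only on $\kappa_v$,
  $\kappa_q$, $\omega$, $\rho$. By \cref{eq:spectral} and Young's
  inequality,
  \begin{align*}
    [\cT x,x]
    &=\|u\|_{A'}^2+t\langle(\omega P_v)^{-1}(A'u+B^Tp),B^Tp\rangle
      -t\|Bu\|_{(\rho P_q)^{-1}}^2
    \\
    &\ge(1-Ct)\|u\|_A^2+t\omega^{-1}\|p\|_S^2.
  \end{align*}
  Fix $t>0$ so small that $Ct\le1/2$ and that $[x,x]$ is uniformly
  equivalent to $\|x\|^2$. Then $[\cT x,x]\ge c[x,x]$ and
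  $[\cT x,\cT x]\le C[x,x]$. For $\alpha=c/C$ the matrix
  $I-\alpha\cT$ has norm at most $(1-c^2/C)^{1/2}$ in this inner
  product, and $R_j(\cT)=(I-\alpha\cT)^j$.
\end{proof}

\begin{theorem}
  \label{thm:upper}
  Let $k,N\ge1$. Consider a Stokes-type system for which
  \cref{eq:spectral} holds at the shift \eqref{eq:parameters}, with
  solution $x\in H^k_{\mathrm{rest}}$. The scheme \eqref{eq:scheme},
  with $\cP=\cP_L$, the constants of
  \cref{lem:parabolicity,lem:convergence}, and the data of
  \cref{thm:general}(ii), computes $y^0,\dots,y^N$ with $N$
  applications of each of $P_v^{-1}$ and $P_q^{-1}$, and
  \begin{equation*}
    \|y-X\|_N\le54\Big(\frac{C_\star k\sqrt\kappa\,T}{N}\Big)^k
    \|x^{(k)}\|_{0,T},\qquad C_\star=34000.
  \end{equation*}
  For a parabolic system, with the parameters of
  \cref{lem:acceleration} for $\bar\kappa=\lambda_+=\kappa$, the same
  holds with $18$ in place of $54$ and $512$ in place of $C_\star$.
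\end{theorem}
\begin{proof}
  Apply \cref{thm:general}(ii) with $C_0=C_1=3$ and
  $1/g=2\sqrt{24\kappa}$ in the first case, and with $C_0=1$, $C_1=2$,
  and $1/g=2\sqrt\kappa$ in the second.
\end{proof}

\section{The fully-discrete time-dependent Stokes problem}
\label{s:stokes}

Let $V_h$ be a finite element space of vector fields with components
in $H_0^1(\Omega)$, and let $Q_h\subset H^1(\Omega)\cap
L_0^2(\Omega)$. We assume that
\begin{equation}
  \label{eq:infsup}
  \sup_{0\ne v_h\in V_h}\frac{(\nabla\cdot v_h,q_h)}{\|v_h\|_{H^1}}
  \ge\beta\|q_h\|_{L^2}\qquad\forall q_h\in Q_h,
\end{equation}
with $\beta>0$. The Taylor--Hood element is the standard example. Let
$M$, $K$, and $B$ be the matrices of $(u,v)$,
$\nu(\nabla u,\nabla v)$, and $-(\nabla\cdot v,q)$. The Galerkin
discretization of \cref{eq:stokes} is a Stokes-type system. We denote
its solution by $x=(u_h,p_h)$ and identify finite element functions
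with their coefficient vectors. The output of \cref{eq:scheme} is
written $y^n=(u^n,p^n)$, and a vector field $f^n$ enters
\cref{eq:scheme} through its load vector.

For $P_q^{-1}$ one may take a multiple of the Cahouet--Chabard
preconditioner $\sigma P_{q,1}^{-1}+\nu P_{q,0}^{-1}$, where $P_{q,1}$
and $P_{q,0}$ are uniformly spectrally equivalent to the pressure
Laplacian and the pressure mass matrix. Then $\kappa_q$ is independent
of $h$, $\nu$, and $\sigma$ whenever the parameter-uniform inf-sup
condition of \cite{mardal} holds. With multigrid blocks, a time step
costs one cycle for the velocity, one cycle for the pressure, and a
diagonal scaling.

\begin{theorem}
  \label{thm:stokes}
  Let $k\ge1$, let \cref{eq:infsup} hold, and let \cref{eq:spectral}
  hold at the shift \eqref{eq:parameters}. Consider \cref{eq:scheme}
  with any preconditioner in \cref{eq:blockprecon} and the constants
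  of \cref{lem:parabolicity,lem:convergence}. There is a constant $C$,
  depending only on $k$, $\kappa_v$, $\kappa_q$, $\omega$, $\rho$,
  $\beta$, and $\Omega$, such that the following hold.
  \begin{enumerate}
  \item[(i)] For all $\dt,\nu>0$, all data, and all $n$,
    \begin{equation*}
      \|u^n\|_{L^2}\le C\dt\sum_{m<n}\|f^m\|_{L^2}.
    \end{equation*}
  \item[(ii)] Let $\dt,\nu\le1$ and
    $(u_h,p_h)\in H^{k+1}_{\mathrm{rest}}$, and take the data of
    \cref{thm:general}(ii). Then $e_u^n:=u^n-u_h(t_n)$ and
    $e_p^n:=p^n-p_h(t_n)$ satisfy
    \begin{equation*}
      \max_{n\le N}\|e_u^n\|_{L^2}^2
      +\dt\sum_{n=0}^N\big(\nu\|\nabla e_u^n\|_{L^2}^2
      +\|e_p^n\|_{L^2}^2\big)\le C\dt^{2k}\mathcal{N}^2,
    \end{equation*}
    where
    \begin{equation*}
      \mathcal{N}^2:=\sum_{j=k}^{k+1}\int_0^T
      \big(\|\partial_t^ju_h\|_{L^2}^2
      +\nu\|\nabla\partial_t^ju_h\|_{L^2}^2
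      +\|\nabla\partial_t^jp_h\|_{L^2}^2\big)\dif t.
    \end{equation*}
  \item[(iii)] Let $f=0$, let $u_h(0)=u_{0,h}\in V_h$ with
    $Bu_{0,h}=0$, and run the scheme with the data
    $f^n=\ell_nu_{0,h}/\dt$. Then, for all $\dt,\nu>0$ and $n\ge1$,
    \begin{equation*}
      \|u^n-u_h(t_n)\|_{L^2}\le C(\dt/t_n)^k\|u_{0,h}\|_{L^2}.
    \end{equation*}
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix \ref{ap:stokes}.
\end{proof}

\begin{remark}
  The errors in \cref{thm:stokes} are those of the time
  discretization. No relation between $\dt$ and $h$ is required, and
  the proof uses no elliptic regularity. For $\cP_U$ and $\cP_D$ no
  lower bounds on $\omega$ and $\rho$ are needed, since the damping
  parameter $\alpha$ is chosen after them.
\end{remark}

\section{A lower bound}
\label{s:lower}

We now describe the competing methods. Consider a Stokes-type system
with right hand side $(f,0)$, and let $F$ be the span of all values of
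$f$. A \emph{method with $N$ applications} generates spaces
$V_0=\{0\}$ and $V_i=\spn\{v_1,\dots,v_i\}$, where
\begin{equation}
  \label{eq:model}
  v_i\in P_v^{-1}\big(F+MV_{i-1}+KV_{i-1}+B^TP_q^{-1}BV_{i-1}\big),
  \qquad i=1,\dots,N.
\end{equation}
It returns approximations $u^n\in V_N$ to $u(t_n)$ at the times
$t_n=nT/N$. For a parabolic system the last term in \cref{eq:model} is
absent. The coefficients of all linear combinations may depend on the
problem in any way. The shift for which $P_v$ and $P_q$ are built may
change between applications, and applications of $P_q^{-1}$ are not
counted.

This class contains \cref{eq:scheme}. It also contains multistep, RK,
and DG methods with any step sizes and with dense output, solved step
by step or all at once by Krylov methods with block preconditioners
made of $P_v$ and $P_q$. Extrapolated initial guesses and recycled
subspaces are allowed. A preconditioner with one velocity block for
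each of $s$ stages, as in \cite{hlr}, counts as $s$ applications.

\begin{theorem}
  \label{thm:lower}
  Let $k\ge1$, $T>0$, and $\kappa_v,\kappa_q\ge1$ with
  $\kappa=\kappa_v\kappa_q\ge4$, and let $N\ge k(k+1)\sqrt\kappa$.
  There is a Stokes-type system with solution
  $0\ne x\in H^k_{\mathrm{rest}}$, and for each $\sigma>0$ there are
  preconditioners satisfying \cref{eq:spectral}, such that every
  method with $N$ applications satisfies, for every $\sigma>0$,
  \begin{equation*}
    \Big(\frac TN\sum_{n=1}^N\|u^n-u(t_n)\|_A^2\Big)^{1/2}
    \ge\frac14\Big(\frac{k\sqrt\kappa\,T}{512\,N}\Big)^k
    \|x^{(k)}\|_{0,T}.
  \end{equation*}
  The same holds for parabolic systems.
\end{theorem}

For steady problems, lower bounds of order $\sqrt\kappa$ are classical
\cite{nemirovsky}, and products of two such square roots occur in
constrained optimization \cite{salim}. The additional difficulty here
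is that a single vector $v_i$ may serve many time levels at once. The
next lemma limits what can be gained in this way.

Let $\mathfrak m$ be the probability measure on $[1/\kappa,1]$ that is
the image under $t\mapsto1/t$ of the arcsine distribution
$\mathfrak a$ on $[1,\kappa]$. Put
$\varrho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\|\cdot\|_F$ be
the Frobenius norm.

\begin{lemma}
  \label{lem:determinant}
  Let $\psi_1,\dots,\psi_n$ be polynomials in $\lambda$ with values in
  $\R^L$ such that
  \begin{equation}
    \label{eq:chain}
    \psi_i\in\R^L+\spn\{\psi_j,\lambda\psi_j:j<i\},
  \end{equation}
  and let $\Psi:=[\psi_1,\dots,\psi_n]$. Then, for every
  $W\in\R^{n\times L}$,
  \begin{equation*}
    \int\|I_L-\lambda\Psi(\lambda)W\|_F^2\dif\mathfrak m(\lambda)
    \ge L\varrho^{2n/L}.
  \end{equation*}
\end{lemma}
\begin{proof}
  By \cref{eq:chain}, $\Psi=G(I_n-U_0-\lambda U_1)^{-1}$ with a
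  constant matrix $G$ and strictly upper triangular matrices $U_0$ and
  $U_1$. By Sylvester's determinant identity,
  \begin{equation*}
    Q(\lambda):=\det(I_L-\lambda\Psi W)
    =\det(I_n-U_0-\lambda U_1-\lambda WG).
  \end{equation*}
  Hence $Q$ has degree at most $n$ and $Q(0)=1$, so $t^nQ(1/t)$ is
  monic of degree $n$. The logarithmic potential of the arcsine
  distribution is well known \cite{ransford}. It satisfies
  \begin{equation*}
    \int\log|t-t'|\dif\mathfrak a(t)\ge\log\frac{\kappa-1}{4}
    \quad\forall t'\in\mathbb C,
    \qquad
    \int\log t\dif\mathfrak a(t)=\log\frac{(\sqrt\kappa+1)^2}{4}.
  \end{equation*}
  It follows that $\int\log|Q|\dif\mathfrak m\ge n\log\varrho$. The
  arithmetic--geometric mean inequality for the squared singular
  values gives $\|I_L-\lambda\Psi W\|_F^2\ge L|Q|^{2/L}$. The result
  now follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
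  {\bf Step 1.} We choose the dependence on time. Let
  $L:=\lceil N/(k\sqrt\kappa)\rceil$, $m:=L+k$, and
  $t_\ast:=T/(\pi m)$. The assumptions give
  \begin{equation}
    \label{eq:mbound}
    m<2N/(k\sqrt\kappa)\le N.
  \end{equation}
  With $\varphi=\pi t/T$, let $\phi_1,\dots,\phi_L$ be an
  $L^2(0,T)$-orthonormal basis of the functions
  $\sin^{k+1}(\varphi)\,q(\cos\varphi)$, where $q$ is a polynomial of
  degree less than $L$. These are trigonometric polynomials of degree
  at most $m$, and all have the same parity. By Parseval's identity,
  $z:=(\phi_1,\dots,\phi_L)^T$ satisfies
  \begin{equation}
    \label{eq:bernstein}
    \int_0^T|z^{(j)}|^2\dif t\le Lt_\ast^{-2j},\qquad j\ge0.
  \end{equation}
  Each product $\phi_i\phi_j$ is a cosine polynomial of degree less
  than $2N$ that vanishes at $0$ and $T$, so the trapezoidal rule on
  the points $t_n$ integrates it exactly. The $\phi_j$ are therefore
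  also orthonormal for the inner product
  $\frac TN\sum_{n=1}^N\phi(t_n)\tilde\phi(t_n)$.

  {\bf Step 2.} We define the system. Let $Y$ be the space of
  $\R^L$-valued functions on the nodes of the $(2N+1)$-point Gauss
  rule for $\mathfrak m$, with the inner product given by this rule.
  We identify $Y$ with a Euclidean space, and scalar functions of
  $\lambda$ with multiplication operators on $Y$. Let $\chi$ be the
  affine function with $\chi(1/\kappa)=1/\kappa_v$ and $\chi(1)=1$. On
  $[1/\kappa,1]$ the function $\lambda/\chi$ is monotone, with values
  in $[1/\kappa_q,1]$. Set $b:=(2\kappa_q)^{-1/2}$ and
  $c:=(\lambda-b^2\chi)^{1/2}$. Then $c^2$ is affine and
  $c^2\ge b^2\chi>0$. With velocity space $Y\times Y$ and pressure
  space $Y$, define
  \begin{equation*}
    K:=\diag(\chi,1),\qquad M:=t_\ast K,\qquad
    B:=\begin{bmatrix}c&b\end{bmatrix}.
  \end{equation*}
  For $r:=1+\sigma t_\ast$ we have $A=rK$ and $S=\lambda/(r\chi)$. Thus
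  \cref{eq:spectral} holds with $P_v=r(2\kappa_v)^{-1}I$ and
  $P_q=(r\kappa_q)^{-1}I$. Regard $z(t)$ as a function that is
  constant in $\lambda$, put $\tilde z:=z+t_\ast\dot z$, and let
  \begin{equation*}
    u:=\Big(-\frac bc\,z,\ z\Big),\qquad p:=-\frac{\tilde z}{b},\qquad
    f:=\Big(-\frac{\lambda}{bc}\,\tilde z,\ 0\Big).
  \end{equation*}
  Then $M\dot u+Ku+B^Tp=f$, $Bu=0$, and
  $x=(u,p)\in H^k_{\mathrm{rest}}$. Moreover,
  $\|x^{(k)}\|^2\le2r|z^{(k)}|^2+2r^{-1}|\tilde z^{(k)}|^2$, so that by
  \cref{eq:bernstein},
  \begin{equation}
    \label{eq:xk}
    \|x^{(k)}\|_{0,T}^2\le10\,rLt_\ast^{-2k}.
  \end{equation}

  {\bf Step 3.} We bound the error. For $\R^L$-valued polynomials
  $\psi,\tilde\psi$ write
  $\{\psi,\tilde\psi\}:=(\lambda c^{-1}\psi,\lambda\tilde\psi)\in
  Y\times Y$. Every element of $F$ has the form $\{\psi,0\}$ with
  constant $\psi$, and
  \begin{equation*}
    K\{\psi,\tilde\psi\}=\{\chi\psi,\tilde\psi\},\qquad
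    B^TB\{\psi,\tilde\psi\}
    =\{c^2(\psi+b\tilde\psi),\ b(\psi+b\tilde\psi)\}.
  \end{equation*}
  The preconditioners are multiples of the identity for every shift.
  By induction, \cref{eq:model} therefore gives
  $v_i=\{\psi_{2i-1},\psi_{2i}\}$, where $\psi_1,\dots,\psi_{2N}$
  satisfy \cref{eq:chain}. The second component of $u^n$ is thus
  $\lambda\Psi w^n$ for some $w^n\in\R^{2N}$. Let $W$ have the columns
  $\frac TN\sum_n\phi_j(t_n)w^n$, $j=1,\dots,L$. The entries of
  $\lambda\Psi$ have degree at most $2N$, so the Gauss rule integrates
  $\|I_L-\lambda\Psi W\|_F^2$ exactly. Bessel's inequality in time and
  \cref{lem:determinant} give
  \begin{equation*}
    \frac TN\sum_{n=1}^N\|u^n-u(t_n)\|_A^2
    \ge r\int\|I_L-\lambda\Psi W\|_F^2\dif\mathfrak m
    \ge rL\varrho^{4N/L}\ge rL\varrho^{4k\sqrt\kappa}.
  \end{equation*}
  The quantity $\varrho^{\sqrt\kappa}$ increases with $\kappa$ and
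  equals $1/9$ at $\kappa=4$. By \cref{eq:xk}, the error is therefore
  at least $10^{-1/2}(t_\ast/81)^k\|x^{(k)}\|_{0,T}$. The result
  follows from \cref{eq:mbound} and $162\pi<512$.

  {\bf Step 4.} For parabolic systems take $K=\lambda$ and
  $M=t_\ast K$ on $Y$, with $P_v=r\kappa^{-1}I$,
  $u=\lambda^{-1/2}z$, and $f=\lambda^{1/2}\tilde z$. Then
  \cref{eq:xk} holds, and $v_i=\lambda^{1/2}\psi_i$ with polynomials
  satisfying \cref{eq:chain}. Since
  $\|u-\lambda^{1/2}\psi\|_A^2=r\|z-\lambda\psi\|_Y^2$, the estimate
  of Step 3 applies.
\end{proof}

\begin{remark}
  \Cref{thm:lower} is a worst-case statement over all systems that
  satisfy \cref{eq:spectral}. The system in its proof is not a finite
  element discretization of \cref{eq:stokes}. The theorem shows that
  the factor $(k\sqrt\kappa)^k$ in \cref{thm:upper} cannot be improved
  on the basis of spectral bounds alone. A particular preconditioner
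  may do better.
\end{remark}

\appendix
\section{Proof of \cref{thm:general}}
\label{ap:general}

We work with generating functions, as in \cite{lubich}. Throughout,
$|\zeta|<1$ and $w:=d/\eps$, so that $\re w>0$. If $\Phi$ is a scalar
or matrix function that is analytic in the unit disk, then Parseval's
identity and causality give
\begin{equation}
  \label{eq:multiplier}
  \|\Phi v\|_N\le\sup_{|\zeta|<1}\|\Phi(\zeta)\|\ \|v\|_N.
\end{equation}
Write $1-\int_0^1(1-d)^r\dif r=\sum_{j\ge1}\gamma_jd^j$. By the
binomial series, $\gamma_j\ge0$ and $\sum_j\gamma_j=1$. Let
$\ell_{\mathrm{AM}}:=1-\sum_{j=1}^{k-1}\gamma_jd^j$ be the
Adams--Moulton polynomial. We need four lemmas.

\begin{lemma}[Filters]
  \label{lem:filters}
  Define $\eta$ by $\ell=1+w+\eta$. Then
  \begin{enumerate}
  \item[(a)] $|\theta|\le|d|/\delta$, and $|\theta|^j\le9/8$ for
    $1\le j\le k$;
  \item[(b)] $1-\xi=d\theta^k$ and $|\xi|\le1+g/9$;
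  \item[(c)] $|\eta|\le1/(8C_0)$, and hence $|\ell|\ge7/8$;
  \item[(d)] $|\ell-\ell_{\mathrm{AM}}|\le3|d/\delta|^k$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Note that $\eps\le1/8$ and $k\delta\le g/128$.

  (a) The denominator of $\theta$ has modulus at least $\delta$.
  Furthermore, $1/\theta=1-\delta+\delta/d$ and $\re(1/d)\ge1/2$.
  Hence $|\theta|^j\le(1-\delta/2)^{-k}\le(1-k\delta/2)^{-1}\le9/8$.

  (b) Since $d(1-\theta)=\delta\zeta\theta$, we have
  \begin{equation}
    \label{eq:telescope}
    d(1-\theta^k)=\delta\zeta\sum_{j=1}^k\theta^j=\xi-\zeta,
    \qquad |\xi-\zeta|\le\tfrac98k\delta.
  \end{equation}
  Both claims follow.

  (c) The function $d=\delta\theta/(1-(1-\delta)\theta)$ is a power
  series in $\theta$ with nonnegative coefficients that sum to one.
  Since $\sum_ja_j\theta^j=\sum_j\gamma_jd^j$, also $a_j\ge0$ and
  $\sum_ja_j=1$. At $\theta=k/(k+1)$ we have $0<d\le k\delta$ and
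  $\theta^k\ge1/e$, which gives $\sum_{j\le k}a_j\le ek\delta$. By (a)
  and \cref{eq:telescope},
  \begin{equation*}
    |\eta|\le\Big|\sum_{j=1}^{k-1}a_j\theta^j\Big|
    +\frac{|d(1-\theta^k)|}{\eps}
    \le\frac98(e\eps+1)\frac{k\delta}{\eps}\le\frac1{8C_0}.
  \end{equation*}

  (d) By (a),
  $\eps^{-1}|d\theta^k|\le\frac98\delta\eps^{-1}|d/\delta|^k\le|d/\delta|^k$.
  It remains to bound
  $\sum_{j<k}a_j\theta^j-\sum_{j<k}\gamma_jd^j$ by $2|d/\delta|^k$. If
  $|d|\le\delta$, then $|\theta|\le1$, the two full series converge to
  the same value, and their tails are bounded by $|\theta|^k$ and
  $|d|^k$. If $|d|>\delta$, the two finite sums are bounded by
  $\frac98ek\delta\le1$ and by $\max(1,|d|)^k$. In either case each of
  the two bounds is at most $|d/\delta|^k$.
\end{proof}

\begin{lemma}[Consistency]
  \label{lem:consistency}
  Let $x\in H^k_{\mathrm{rest}}$ and $D:=\ell X-\bar X$. In any norm
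  induced by an inner product,
  \begin{equation*}
    \|d^kX\|_N,\ \|d^k\bar X\|_N\le\dt^k\|x^{(k)}\|_{0,T},
    \qquad
    \|D\|_N\le4(\dt/\delta)^k\|x^{(k)}\|_{0,T}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We have
  $(d^kX)^n=\dt^k\int_{[0,1]^k}x^{(k)}(t_n-\dt\sum_ir_i)\dif r$, and
  the same formula holds for $\bar X$ with one more integration. The
  first two bounds follow by applying the Cauchy--Schwarz inequality,
  summing over $n$, and integrating first in $r_1$.

  By Newton's backward difference formula, the functional
  $x\mapsto(\ell_{\mathrm{AM}}X-\bar X)^n$ vanishes on polynomials of
  degree less than $k$. It is bounded by $2^k$ times the maximum of
  $\|x\|$ on $[t_{n-k},t_n]$. Taylor's theorem and
  $k^{k-1}/(k-1)!\le e^k$ give
  \begin{equation*}
    \|(\ell_{\mathrm{AM}}X-\bar X)^n\|
    \le(2e)^k\dt^{k-1}\int_{t_{n-k}}^{t_n}\|x^{(k)}\|\dif t.
  \end{equation*}
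  Hence
  $\|\ell_{\mathrm{AM}}X-\bar X\|_N\le k(2e\dt)^k\|x^{(k)}\|_{0,T}$,
  and $k(2e)^k\le\delta^{-k}$. Finally, \cref{lem:filters}(d) and
  \cref{eq:multiplier} give
  $\|(\ell-\ell_{\mathrm{AM}})X\|_N\le3\delta^{-k}\|d^kX\|_N$.
\end{proof}

\begin{lemma}[Stability]
  \label{lem:transfer}
  Define
  \begin{equation*}
    \cE:=d\theta^k\sum_{j\ge0}R_j(\cT)\xi^j,\qquad
    \cF_\ast:=wI+(1+\eta)(I-\cJ),\qquad
    \cF:=\cF_\ast+(1+\eta)\cE\cJ.
  \end{equation*}
  The solution of \cref{eq:scheme} satisfies
  \begin{equation}
    \label{eq:transfer}
    \cF y=(I-\cE)\cA^{-1}f.
  \end{equation}
  The functions $\cE$, $\cF^{-1}$, and $\cF_\ast^{-1}$ are analytic in
  the unit disk, and
  \begin{equation}
    \label{eq:Fbounds}
    \|\cF^{-1}\|,\ \|\cF_\ast^{-1}\|\le\frac{2C_0}{|w|},\qquad
    \|\cF^{-1}(I-\cJ)\|\le4C_0,\qquad
    \|\cF^{-1}\cE\|\le\frac{|\theta|^k}{3}.
  \end{equation}
\end{lemma}
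\begin{proof}
  We have $\dt^{-1}d\,\cA^{-1}\cM=w\cJ$, $\cA^{-1}\cK=I-\cJ$, and
  $\bar y=(1+w+\eta)y$. Eliminating $s$ from \cref{eq:scheme}
  therefore gives
  \begin{equation*}
    \mathcal{G}\bar y=\alpha\xi\cT\big(\cA^{-1}f+(1+\eta)\cJ y\big),
    \qquad \mathcal{G}:=(1-\xi)(1-\mu\xi)I+\alpha\xi\cT.
  \end{equation*}
  Since $\xi(0)=0$, the formal power series $\mathcal{G}$ is
  invertible. The recursion for $R_j$ gives
  $\mathcal{G}\sum_jR_j(\cT)\xi^j=(1-\mu\xi)I$. Together with
  $1-\xi=d\theta^k$ this shows that
  $\mathcal{G}^{-1}\alpha\xi\cT=I-\cE$. Since
  $\cF=\ell I-(1+\eta)(I-\cE)\cJ$, we obtain \cref{eq:transfer}.

  By \cref{lem:filters}(b), $(1-g)|\xi|\le1-8g/9$. By \cref{eq:A2} the
  series in $\cE$ therefore converges uniformly, and
  \begin{equation*}
    \|\cE\|\le\frac{9C_1}{8g}\,\eps|w||\theta|^k
    \le\frac{|w||\theta|^k}{7C_0}.
  \end{equation*}
  Let $\cR:=(wI+I-\cJ)^{-1}$. By \cref{eq:A1},
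  $\|\cR\|\le C_0/|w|$, $\|\cR(I-\cJ)\|=\|I-w\cR\|\le2C_0$, and
  $\|\cR\cE\|\le|\theta|^k/7$. In the identity
  \begin{equation*}
    \cR\cF=I+\eta\cR(I-\cJ)+(1+\eta)\cR\cE\cJ,
  \end{equation*}
  each of the last two terms has norm at most $1/4$, by
  \cref{lem:filters}(a) and (c). Hence $\cF^{-1}=(\cR\cF)^{-1}\cR$
  with $\|(\cR\cF)^{-1}\|\le2$, and the same holds for $\cF_\ast$.
  This proves \cref{eq:Fbounds}.
\end{proof}

From here on, constants may depend on $k$, $C_0$, $C_1$, and $g$. For
an integer $m$ and a function $\Phi$ analytic in the unit disk, write
$\Phi\in\cS^m$ if $\|\Phi^{(j)}(\zeta)\|\le C(j)|d|^{m-j}$ for all
$j\ge0$. By the Leibniz rule, $\cS^m\cS^{m'}\subset\cS^{m+m'}$.

Suppose that the derivatives of $\Phi$ of every positive order are
bounded and that $\|\Phi^{-1}\|\le C/|d|$. Then
$\Phi^{-1}\in\cS^{-1}$, because each term in its $j$-th derivative
contains at most $j+1$ factors $\Phi^{-1}$. The functions $\theta/d$,
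$\xi$, $\ell$, and $\eta$ are fixed rational functions without poles
in the closed unit disk. The series $\sum_jR_j(\cT)\xi^j$ has bounded
derivatives of every order, since $(1-g)|\xi|\le1-8g/9$. Consequently,
\begin{equation}
  \label{eq:classes}
  \ell,\ I-\cE\in\cS^0,\qquad \cE\in\cS^{k+1},\qquad
  \cF^{-1},\ \cF_\ast^{-1}\in\cS^{-1}.
\end{equation}
The next lemma is a version of the argument that derives power
boundedness from a resolvent condition, cf.\ \cite{nagy}.

\begin{lemma}
  \label{lem:coefficients}
  Let $m\ge0$, and let $\Phi=\sum_n\Phi_n\zeta^n$ satisfy
  $\|\Phi^{(j)}\|\le C|d|^{-2}$ in the unit disk for $0\le j\le m+1$.
  Then $\|\Phi_n\|\le C'(n+1)^{-m}$, with $C'$ depending only on $C$
  and $m$. This applies in particular to $\Phi\in\cS^{m-1}$.
\end{lemma}
\begin{proof}
  For $n\le m$, evaluate $\Phi^{(n)}$ at $\zeta=0$. For $n>m$, apply
  Cauchy's formula to $\Phi^{(m+1)}$ on the circle of radius
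  $r=n/(n+1)$. The mean of $|d|^{-2}$ over this circle is
  $(1-r^2)^{-1}\le n+1$, and $r^{-n}\le e$. Hence
  $n(n-1)\cdots(n-m)\|\Phi_n\|\le eC(n+1)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:general}]
  {\bf Step 1.} By \cref{eq:classes}, $\cF^{-1}(I-\cE)\in\cS^{-1}$.
  Its coefficients are bounded by \cref{lem:coefficients}, and its
  constant term vanishes because $\cE(0)=I$. Together with
  \cref{eq:transfer} this proves (i).

  {\bf Step 2.} Averaging \cref{eq:ode} over each time step gives
  $\cA^{-1}f=w\cJ X+(I-\cJ)\bar X$. Hence
  \begin{equation*}
    \cA^{-1}f+(1+\eta)\cJ X=\bar X+\cJ D.
  \end{equation*}
  Let $e:=y-X$. Subtracting $\cF X=\bar X+D-(1+\eta)(I-\cE)\cJ X$ from
  \cref{eq:transfer}, we find
  \begin{equation}
    \label{eq:erroreq}
    \cF e=-(I-\cJ)D-\cE(\bar X+\cJ D).
  \end{equation}
  By \cref{eq:multiplier,eq:Fbounds} and \cref{lem:filters}(a),
  \begin{equation*}
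    \|e\|_N\le\big(4C_0+\tfrac38\big)\|D\|_N
    +\tfrac13\delta^{-k}\|d^k\bar X\|_N.
  \end{equation*}
  By \cref{lem:consistency}, this is at most
  $18C_0(\dt/\delta)^k\|x^{(k)}\|_{0,T}$. Since
  $1/\delta=128C_0^2C_1k/g$, this proves (ii).
\end{proof}

\section{Proof of \cref{thm:stokes}}
\label{ap:stokes}

We keep the notation of Appendix \ref{ap:general}, and $C$ denotes a
constant as in \cref{thm:stokes}. Integration by parts gives
$\|p\|_S^2\le\sigma^{-1}\|\nabla p\|_{L^2}^2$. The norm
\eqref{eq:norm} therefore satisfies
\begin{equation}
  \label{eq:normbounds}
  \sigma\|u\|_{L^2}^2\le\|(u,p)\|^2
  \le\sigma\|u\|_{L^2}^2+\nu\|\nabla u\|_{L^2}^2
  +\sigma^{-1}\|\nabla p\|_{L^2}^2.
\end{equation}

\begin{proof}[Proof of \cref{thm:stokes}]
  {\bf Step 1.} By \cref{eq:Ainv}, the load vector of $f^m$ satisfies
  $\|\cA^{-1}f^m\|\le\sigma^{-1/2}\|f^m\|_{L^2}$. Part (i) follows
  from \cref{thm:general}(i), \cref{eq:normbounds}, and
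  $\sigma=\eps/\dt$.

  {\bf Step 2.} We prove (ii). By \cref{eq:normbounds} and $\dt\le1$,
  \begin{equation*}
    \|x^{(k)}\|_{0,T}+\|x^{(k+1)}\|_{0,T}\le C\dt^{-1/2}\mathcal{N}.
  \end{equation*}
  The scheme is linear and time invariant, so $de$ and $dD$ are the
  error and the defect that belong to the solution $x(t)-x(t-\dt)$.
  The $k$-th derivative of this solution has norm at most
  $\dt\|x^{(k+1)}\|_{0,T}$. By \cref{thm:general}(ii) and
  \cref{lem:consistency},
  \begin{equation}
    \label{eq:twolevels}
    \|e\|_N+\|D\|_N\le C\dt^{k-1/2}\mathcal{N},\qquad
    \|de\|_N+\|dD\|_N+\|d^{k+1}\bar X\|_N\le C\dt^{k+1/2}\mathcal{N}.
  \end{equation}
  Telescoping gives
  $\sigma\|e_u^n\|_{L^2}^2\le\|e^n\|^2\le2\dt^{-1}\|e\|_N\|de\|_N$,
  which proves the bound for $\max_n\|e_u^n\|_{L^2}$.

  Next, let $\tilde e=(\tilde e_u,\tilde e_p):=(1+\eta)e+D$. Then
  \cref{eq:erroreq} can be written as
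  \begin{equation*}
    \cA^{-1}\cK\tilde e=-we-\cE(\bar X+\cJ\tilde e).
  \end{equation*}
  The function $\cE/d^{k+1}$ is bounded. Hence, by
  \cref{eq:multiplier,eq:twolevels},
  \begin{equation*}
    \|\tilde e\|_N\le C\dt^{k-1/2}\mathcal{N},\qquad
    \|\cA^{-1}\cK\tilde e\|_N\le C\dt^{k+1/2}\mathcal{N}.
  \end{equation*}
  By \cref{eq:spectral},
  $|\langle\cA x,x'\rangle|\le C\|x\|\|x'\|$ for all $x,x'$. Therefore
  \begin{equation*}
    \nu\|\nabla\tilde e_u^n\|_{L^2}^2
    =\langle\cK\tilde e^n,\tilde e^n\rangle
    \le C\|\cA^{-1}\cK\tilde e^n\|\,\|\tilde e^n\|.
  \end{equation*}
  For $v_h\in V_h$ we have
  $(\nabla\cdot v_h,\tilde e_p^n)=\nu(\nabla\tilde e_u^n,\nabla v_h)
  -\langle\cK\tilde e^n,(v_h,0)\rangle$. Since $\dt,\nu\le1$, also
  $\|(v_h,0)\|\le C\dt^{-1/2}\|v_h\|_{H^1}$. By \cref{eq:infsup},
  \begin{equation*}
    \beta\|\tilde e_p^n\|_{L^2}\le\nu^{1/2}\|\nabla\tilde e_u^n\|_{L^2}
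    +C\dt^{-1/2}\|\cA^{-1}\cK\tilde e^n\|.
  \end{equation*}
  Summing over $n$, we obtain
  \begin{equation*}
    \dt\sum_{n=0}^N\big(\nu\|\nabla\tilde e_u^n\|_{L^2}^2
    +\|\tilde e_p^n\|_{L^2}^2\big)\le C\dt^{2k}\mathcal{N}^2.
  \end{equation*}
  The same bound holds for $D$, by \cref{lem:consistency} and the
  Poincar\'e inequality. It then holds for
  $e=(1+\eta)^{-1}(\tilde e-D)$ by \cref{eq:multiplier}. This proves
  (ii).

  {\bf Step 3.} For (iii) we first compare with an implicit scheme.
  With $x_0:=(u_{0,h},0)$ the data satisfy
  $\cA^{-1}f=\eps^{-1}\ell\cJ x_0$. By \cref{eq:Ainv},
  $\|\cJ x_0\|\le\sigma^{1/2}\|u_{0,h}\|_{L^2}$. Let
  $y_\ast=(u_\ast,p_\ast):=\cF_\ast^{-1}\cA^{-1}f$. Since
  $\cF_\ast+(1+\eta)\cJ=\ell I$, \cref{eq:transfer} gives
  \begin{equation*}
    y-y_\ast=-\cF^{-1}\cE\,\ell y_\ast
    =-\eps^{-1}\ell^2\cF^{-1}\cE\cF_\ast^{-1}\cJ x_0.
  \end{equation*}
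  By \cref{eq:classes}, the factor in front of $\cJ x_0$ belongs to
  $\cS^{k-1}$. \Cref{lem:coefficients} and \cref{eq:normbounds} give
  \begin{equation}
    \label{eq:compare}
    \|u^n-u_\ast^n\|_{L^2}\le Cn^{-k}\|u_{0,h}\|_{L^2},\qquad n\ge1.
  \end{equation}

  {\bf Step 4.} It remains to compare $u_\ast$ with $u_h$. We have
  $(d\cM+\dt\,\ell\cK)y_\ast=\ell\cM x_0$. Expand $u_{0,h}$ in an
  $L^2$-orthonormal basis of $\ker B$ that consists of discrete Stokes
  eigenfunctions. On an eigenfunction with eigenvalue $\lambda/\dt$,
  the generating function of $u_\ast^n-u_h(t_n)$ is
  \begin{equation*}
    \Phi(\zeta):=\frac1{\lambda+d/\ell}-\frac1{1-e^{-\lambda}\zeta}.
  \end{equation*}
  We show that $\Phi$ satisfies the hypothesis of
  \cref{lem:coefficients} with $m=k$, uniformly in $\lambda\ge0$.

  From $\ell/d=\eps^{-1}+(1+\eta)/d$ we see that
  $|\arg(d/\ell)|\le2\pi/3$. Since $\ell$ is bounded, it follows that
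  $|\lambda+d/\ell|\ge|d|/C$. Also $|1-e^{-\lambda}\zeta|\ge|d|/2$.
  Both terms of $\Phi$ thus belong to $\cS^{-1}$ uniformly in
  $\lambda$, which gives the required bounds where $|d|\ge1/2$.

  Where $|d|<1/2$, let $z:=-\log\zeta$. Then $\re z>0$ and
  $|d|/C\le|z|\le1$, and
  \begin{equation*}
    \Phi=\frac{z-d/\ell}{(\lambda+d/\ell)(\lambda+z)}-\phi(\lambda+z),
    \qquad \phi(t):=\frac1{1-e^{-t}}-\frac1t.
  \end{equation*}
  The function $\phi$ and each of its derivatives are bounded on the
  half-strip $\re t\ge0$, $|\operatorname{Im}t|\le1$. Since
  $\int_0^1\zeta^r\dif r=d/z$, \cref{lem:filters}(d) gives
  $\ell=d/z+O(d^k)$. The function $z-d/\ell$, which does not depend on
  $\lambda$, is analytic on the closure of the region under
  consideration and so has a zero of order at least $k+1$ at
  $\zeta=1$. Moreover, $|\lambda+z|\ge|z|$. The first term of $\Phi$
  therefore satisfies the estimates of the class $\cS^{k-1}$ in this
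  region, uniformly in $\lambda$.

  \Cref{lem:coefficients} now gives $|\Phi_n|\le Cn^{-k}$. By
  orthonormality,
  $\|u_\ast^n-u_h(t_n)\|_{L^2}\le Cn^{-k}\|u_{0,h}\|_{L^2}$. Together
  with \cref{eq:compare} this proves (iii).
\end{proof}

\end{document}
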